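# Spectrum Reconstruction from Private Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

The singular values of a $d\times d$ table of counts generalize the profile of a histogram, which is the diagonal case. We study how well they can be recovered from an updatable $\varepsilon$-differentially private sketch, where $\varepsilon\le1$ and an individual changes one cell by at most $w$. We reconstruct them from the discrete Laplace mechanism with $\ell_1$ error $O\big(\frac w\varepsilon\cdot\frac{d^{3/2}}{\log d}\big)$ on every table. No updatable private sketch does better, even for the *sum* of the singular values, provided that $w/\varepsilon\ge C\log d$ and counts up to $C(w/\varepsilon)\sqrt d$ are allowed. For smaller $w/\varepsilon$ and polynomially large counts, the lower bound holds up to a factor $(\log\log d)^{3/2}$. A trusted curator can release the same sum with error $O(w/\varepsilon)$. We also consider the eigenvalues of the second-moment matrix of arbitrarily many vectors in the unit ball. Here the optimal $\ell_1$ error of an updatable sketch is $\Theta(d^2/(\varepsilon\log d))$ under pure privacy and $\Theta(d^{3/2}/(\sqrt\rho\log d))$ under $\rho$-concentrated privacy, $\rho\le1$.

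## 1. Introduction

The *spectrum* of a matrix $H$ is the vector $s(H)$ of its singular values in non-increasing order. Their sum is the nuclear norm $\|H\|_*$. For a contingency table, a weighted graph or a covariance matrix, the spectrum tells how much low-rank structure the data has. If $H$ is diagonal, $s(H)$ is a sorted histogram, which carries the same information as the *profile* of that histogram.

In distributed and streaming settings, data is often kept in an *updatable private sketch*: a differentially private summary to which anyone can add further data. We ask what updatability costs when the goal is the spectrum, and whether any sketch improves on adding independent noise to each cell.

**Profiles from private sketches.** Dwork et al. (2010) estimated profiles from noisy counters. Ghazi et al. (2022) showed that, for constant $\varepsilon$, hashing and discrete Laplace noise give the sorted histogram with an $\ell_1$ error within logarithmic factors of a trusted curator's. Wu and Pagh (2024), our starting point, gave a near-linear time reconstruction algorithm. They also defined updatable sketches and proved a lower bound for them, under a sensitivity assumption on the estimator. It uses the two-party inner product problem (McGregor et al., 2010; Haitner et al., 2022), and scales as the square root of the number of cells. Hillebrand et al. (2026) develop further post-processing methods for the discrete Laplace mechanism.

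**Private spectra.** A curator can add noise directly to the eigenvalues (Amin et al., 2019), but the result cannot be updated. Adding noise to the whole matrix (Dwork et al., 2014; d'Orsi and Novikov, 2025) gives an updatable sketch, but distorts the spectrum.

**Spectra of noisy or compressed matrices.** Thépaut and Verzelen (2021) studied a matrix observed in Gaussian noise of variance $\sigma^2$. For square matrices of operator norm $O(\sigma\sqrt d)$, they showed that the minimax error for the spectrum and the nuclear norm has order $\sigma d^{3/2}/\log d$. Their lower bound concerns this one observation model. Without privacy, Li and Woodruff (2016) proved near-linear space lower bounds for the nuclear norm, and Yang (2026) proved that linear sketches need $d^{2-o(1)}$ measurements. A private sketch may have any size, need not be linear, and may use correlated noise.

### 1.1 Our contributions

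Tables have integer entries in $[0..n]$, and neighboring tables differ in one cell by at most $w$. The model of Wu and Pagh is $w=1$. Throughout, $0<\varepsilon,\rho\le1$, and $d$ exceeds an absolute constant. We first show that the noise can be partly removed from the spectrum of any table.

**Theorem 1.1.** *There is an explicit estimator that, given any table $H$ perturbed by the $\varepsilon$-DP discrete Laplace mechanism, returns $\hat s$ with*
$$\mathbb E\|\hat s-s(H)\|_1\in O\Big(\frac w\varepsilon\cdot\frac{d^{3/2}}{\log d}\Big).$$

The same bound follows for $\|H\|_*$. Our main result is a converse for all updatable sketches, with no assumption on the estimator.

**Theorem 1.2.** *There are absolute constants $c,C>0$ with the following property. For every updatable algorithm $\mathcal A$ on $[0..n]^{d\times d}$ and every estimator $\mathcal R$, some table $H$ satisfies*
$$\Pr\big[\,|\mathcal R(\mathcal A(H))-\|H\|_*|\ge c\cdot\mathit{Err}\,\big]\ge1/3$$
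*in each of the following cases.*

*(a) $\mathcal A$ is $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon/\log\log d$, $w/\varepsilon\ge C\log d$, $n\ge C(w/\varepsilon)\sqrt d$, and*
$$\mathit{Err}=\frac w\varepsilon\cdot\frac{d^{3/2}}{\log d}.$$

*(b) $\mathcal A$ is $\varepsilon$-DP, $w\ge1$ is arbitrary, $n\ge(wd/\varepsilon)^C$, and*
$$\mathit{Err}=\frac w\varepsilon\cdot\frac{d^{3/2}}{\log d\,(\log\log d)^{3/2}}.$$

In case (a) the discrete Laplace mechanism is therefore optimal up to a constant factor. The spectrum has $\ell_1$ sensitivity $w$, so a curator achieves error $O(w/\varepsilon)$ for the nuclear norm and $O(wd/\varepsilon)$ for the spectrum. Updatability, which is almost free for sorted histograms, has a polynomial cost for matrices.

For the real-valued data used in principal component analysis, we obtain tight bounds for all $\varepsilon,\rho\le1$.

**Theorem 1.3.** *Consider datasets of arbitrarily many vectors $v$ in the unit ball of $\mathbb R^d$, where neighbors differ by adding one vector. The smallest $\ell_1$ error that an updatable sketch can guarantee, with probability $3/4$, for the eigenvalues of $\sum_vvv^\top$ is*
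$$\Theta\Big(\frac{d^2}{\varepsilon\log d}\Big)\ \text{ under }\varepsilon\text{-DP},\qquad\Theta\Big(\frac{d^{3/2}}{\sqrt\rho\,\log d}\Big)\ \text{ under }\rho\text{-zCDP}.$$

A curator achieves $O(d/\varepsilon)$ and $O(d/\sqrt\rho)$, respectively.

### 1.2 Technical overview

Independent noise acts on a profile by convolution. On a spectrum it acts, approximately, by *free* convolution with a semicircle law. A fixed-point equation turns free deconvolution into ordinary deconvolution of a Cauchy kernel (Arizmendi et al., 2020; Maïda et al., 2020). We apply this idea to the logarithmic potential, and bound the error at each point by $d^{-1/2}$ times a function of constant integral. This gives an $\ell_1$ guarantee however widely the spectrum is spread.

For the lower bound, Alice's data encodes a random $D\times D$ unitary matrix $U$, and Bob adds $-UR$. The singular values of the sum are $|1-e^{i\theta}|$, where $e^{i\theta}$ ranges over the eigenvalues of $R$. Privacy implies that Bob learns only $O(D^2)$ nats about $U$, apart from $UR$ itself.

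Half of the eigenvalues of $R$ come from a random unitary block. The others are drawn from one of two laws whose first $\Theta(\log D)$ Fourier coefficients agree, as in moment matching (Lepski et al., 1999; Cai and Low, 2011). We switch them from one law to the other one at a time. Because of the random block, a single switch affects only spherical harmonics, and we can write its effect as an explicit series. No auxiliary noise is needed to hide the eigenvalues. This matters because such noise would blur the gap between the two laws.

## 2. Problem Description

A table is a matrix $H\in[0..n]^{d\times d}$, and $w$ is a positive integer. An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if
$$\Pr[\mathcal A(H)\in E]\le e^\varepsilon\Pr[\mathcal A(H')\in E]+\delta$$
for all neighbors $H,H'$ and events $E$. It is *$\varepsilon$-DP* if $\delta=0$. It is *$\rho$-zCDP* if the Rényi divergence of each order $\alpha>1$ between these outputs is at most $\rho\alpha$ (Bun and Steinke, 2016).

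**Definition 2.1** (Wu and Pagh, 2024). $\mathcal A$ is *updatable* if there is a randomized algorithm $\mathcal U$ such that $\mathcal U(\mathcal A(H),H')$ is distributed as $\mathcal A(H+H')$ whenever $H$, $H'$ and $H+H'$ are valid inputs. For datasets of vectors, $+$ is multiset union.

**Discrete Laplace Mechanism.** This mechanism (Ghosh et al., 2009) outputs $H+Z$, where the entries of $Z$ are independent integers with $\Pr[Z_{ij}=t]\propto e^{-\varepsilon|t|/w}$. It is $\varepsilon$-DP and updatable. Each entry has standard deviation $\sigma\in\Theta(w/\varepsilon)$ and eighth moment $O(\sigma^8)$.

## 3. Preliminaries

Logarithms are natural. We write $\|\cdot\|$ for the operator norm, $\mathrm{Ent}$ for Shannon entropy, $I(\cdot\,;\cdot)$ for mutual information and $\mathrm{TV}$ for total variation distance. Densities on the unitary group $\mathrm U(m)$ are relative to Haar probability measure. For a real square matrix $M$, the dilation
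$$\mathrm{dil}(M)=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$$
has eigenvalues $\pm s_i(M)$.

**Fact 3.1** (Mirsky, 1960). $\|s(M)-s(M')\|_1\le\|M-M'\|_*$.

**Fact 3.2.** If a $d\times d$ matrix $Z$ has i.i.d. centered entries with variance $1$ and eighth moment $O(1)$, then $\mathbb E\|Z\|^8\in O(d^4)$.

Indeed, Seginer (2000) bounds $\mathbb E\|Z\|^8$ by a constant times the eighth moment of the largest row or column norm. Each squared norm has mean $d$ and fourth central moment $O(d^2)$.

**Fact 3.3** (Group privacy). For inputs $t$ neighbor steps apart, $(\varepsilon,\delta)$-DP gives parameters $(t\varepsilon,te^{t\varepsilon}\delta)$, and $\rho$-zCDP gives KL divergence at most $t^2\rho$.

**Fact 3.4** (Spherical harmonics; Rudin, 1980, Ch. 12). The irreducible representations of $\mathrm U(m)$ with a nonzero vector fixed by $1\oplus\mathrm U(m-1)$ are the spaces $\mathcal H^{a,b}$, $a,b\ge0$, of harmonic polynomials homogeneous of degree $a$ in $x\in\mathbb C^m$ and $b$ in $\bar x$. They are pairwise inequivalent. The fixed polynomial is unique up to scaling. Scaled to equal $1$ at $e_1$, it is a function $Z_{a,b}(x_1)$ on the unit sphere. The fixed unit vector $v$ satisfies $\langle\pi(W)v,v\rangle=Z_{a,b}(\overline{W_{11}})$.

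**Fact 3.5** (Diaconis and Evans, 2001). For Haar $Q\in\mathrm U(m)$ and $j\ge1$, $\mathbb E|\mathrm{tr}\,Q^j|^2=\min(j,m)$.

**Fact 3.6** (Mattner and Roos, 2008). A sum of $t\ge1$ independent uniform elements of $[-q..q]$ takes any given value with probability $O(1/(q\sqrt t))$.

## 4. Reconstruction Algorithm

Theorem 1.1 is a special case of the following result.

**Theorem 4.1.** *Let $H\in\mathbb R^{d\times d}$ be arbitrary. Let $Z$ have i.i.d. centered entries with variance $\sigma^2$ and eighth moment $O(\sigma^8)$. On input $H+Z$, Algorithm 1 returns $\hat s$ with $\mathbb E\|\hat s-s(H)\|_1\in O(\sigma d^{3/2}/\log d)$.*

### 4.1 Reversing the Noise

For a real symmetric $2d\times2d$ matrix $M$ and $\operatorname{Im}z>0$, define
$$g_M(z)=\tau\big((z-M)^{-1}\big),\qquad L_M(z)=\tau\big(\log(z-M)\big),\qquad\tau=\tfrac1{2d}\mathrm{tr}.$$
When $\operatorname{Im}z\ge2$ we have $|g_M|\le1/2$ and $|g_M'|\le1/4$. Hence, for $\operatorname{Im}z=3$, the map $\gamma\mapsto g_M(z+\gamma)$ is a $1/4$-contraction of the disc $|\gamma|\le1/2$.

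Let $A=\mathrm{dil}(H)/(\sigma\sqrt d)$, and let $F$ be the distribution function of its eigenvalues. The convolution of $F$ with the Cauchy density of scale $3$ is
$$P(x)=1-\tfrac1\pi\operatorname{Im}L_A(x+3i).$$
We estimate $P$ and then deconvolve. Fix a real even function $J$ of integral $1$ whose Fourier transform $\hat J$ is smooth and supported in $[-1,1]$. Put $T=(\log d)/12$, and let $K$ have Fourier transform $e^{3|t|}\hat J(t/T)$.

> **Algorithm 1** (Spectrum Reconstruction). Input: $\tilde H=H+Z$ and $\sigma$.
>
> 1. Set $B=\mathrm{dil}(\tilde H)/(\sigma\sqrt d)$.
> 2. For $x\in\mathbb R$ and $z=x+3i$, let $\hat\gamma$ solve $\hat\gamma=g_B(z+\hat\gamma)$ with $|\hat\gamma|\le1/2$.
> 3. Set $\hat P(x)=1-\frac1\pi\operatorname{Im}\big(L_B(z+\hat\gamma)-\hat\gamma^2/2\big)$ and $\hat F=K*\hat P$.
> 4. Let $\hat N(x)$ be the element of $[0..d]$ nearest to $2d(1-\hat F(x))$.
> 5. Return $\hat s_i=\sigma\sqrt d\cdot\mathrm{Leb}\{x>0:\hat N(x)\ge i\}$ for $i=1,\dots,d$.

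The algorithm uses only the singular values of $\tilde H$. We state it with exact integrals and do not analyze its running time.

### 4.2 Error Analysis

Let $\nu(x)=\tau\big(((x-A)^2+9)^{-1}\big)$. Note that $\int\nu=\pi/3$ for every $A$. The next lemma is proved in Appendix A.

**Lemma 4.2.** *Uniformly in $H$ and $x$, $\mathbb E|\hat P(x)-P(x)|\in O(\nu(x)/\sqrt d)$.*

*Proof of Theorem 4.1.* The Cauchy density has Fourier transform $e^{-3|t|}$. So $K*P=J_T*F$, where $J_T(x)=TJ(Tx)$. Shifting a distribution function by $y$ moves it by $|y|$ in $L^1$, and therefore
$$\|J_T*F-F\|_1\le\int|y||J_T(y)|\,dy\in O(1/T).$$
By Cauchy–Schwarz and Plancherel,
$$\|K\|_1\in O(\|\hat K\|_2+\|\hat K'\|_2)=O(\sqrt T e^{3T})=O(d^{1/4}\sqrt{\log d}).$$
Lemma 4.2 gives $\mathbb E\|\hat P-P\|_1\in O(d^{-1/2})$. Together these yield $\mathbb E\|\hat F-F\|_1\in O(1/\log d)$.

For $x>0$, the number of singular values above $x\sigma\sqrt d$ is $N(x)=2d(1-F(x))\in[0..d]$. Thus $|\hat N-N|\le4d|\hat F-F|$. Since $s_i(H)=\sigma\sqrt d\cdot\mathrm{Leb}\{x>0:N(x)\ge i\}$,
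$$\|\hat s-s(H)\|_1\le\sigma\sqrt d\int_0^\infty|\hat N-N|\le4\sigma d^{3/2}\|\hat F-F\|_1.\qquad\square$$

### 4.3 Comparison with Previous Approaches

Thépaut and Verzelen (2021) reach this rate by estimating polynomial moments, for Gaussian noise and $\|H\|\in O(\sigma\sqrt d)$. A table of counts need not satisfy such a bound. Step 2 and the Cauchy deconvolution appear in Maïda et al. (2020), who estimate a smooth density in $L^2$ under Gaussian noise. What we add is a uniform $\ell_1$ guarantee for arbitrary matrices and non-Gaussian noise.

## 5. Lower Bound

We first prove a statement about unitary matrices. We then transfer it to integer matrices, and finally to sketches.

### 5.1 Hiding Eigenvalues

Let $\phi_k(\theta)=\sum_{|j|<k}(1-|j|/k)e^{ij\theta}\ge0$ be the Fejér kernel. Define two probability measures on the circle by
$$\mu_\pm(d\theta)=\phi_k(\theta)\,(1\mp\cos2k\theta)\,\frac{d\theta}{2\pi}.$$
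The $j$th Fourier coefficient of $\mu_+-\mu_-$ is $-\omega_j$, where
$$\omega_j=\Big(1-\tfrac1k\big||j|-2k\big|\Big)_+.$$
Thus $0\le\omega_j\le1$, $\omega_j=0$ unless $k<|j|<3k$, and $\sum_{j\ge1}\omega_j=k$. The expansion
$$|1-e^{i\theta}|=\frac4\pi-\frac8\pi\sum_{j\ge1}\frac{\cos j\theta}{4j^2-1}\tag{1}$$
then gives
$$\int|1-e^{i\theta}|\,d(\mu_+-\mu_-)\ge\frac8\pi\cdot\frac k{36k^2}\ge\frac1{15k}.\tag{2}$$

The next lemma says that one eigenvalue can be switched from $\mu_-$ to $\mu_+$ almost undetectably. Its proof is in Appendix B. It is in the spirit of Klartag and Regev (2011), who used spherical harmonics for a communication lower bound.

**Lemma 5.1.** *For every $p>0$ there is $\kappa>0$ such that the following holds for large $m$ and $k=\lceil\kappa\log m\rceil$. Let $U\in\mathrm U(m)$ have density at most $e^{pm^2}$. Let $R_\pm=Q(e^{i\theta}\oplus Q')Q^*$, where $\theta\sim\mu_\pm$, the matrices $Q\in\mathrm U(m)$ and $Q'\in\mathrm U(m-1)$ are Haar, and $U,\theta,Q,Q'$ are independent. Then $\mathrm{TV}(UR_+,UR_-)\le m^{-2}$.*

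**Lemma 5.2.** *For every $p>0$ there is $c_p>0$ such that, for all large even $D$, there is a random $R\in\mathrm U(D)$ with the following property. Let $U$ be Haar, let $S$ satisfy $I(U;S)\le pD^2$, and put $V=UR$ with $R$ independent of $(U,S)$. Then every estimate of $\|U-V\|_*$ from $(S,V)$ errs by at least $c_pD/\log D$ with probability at least $1/3$.*

*Proof.* Put $r=D/2$, $m=r+1$ and $p'=21(p+1)$. Take $k$ from Lemma 5.1 with parameter $4(p'+1)$. Define
$$R^\pm=Q\,(e^{i\theta_1}\oplus\dots\oplus e^{i\theta_r}\oplus Q')\,Q^*,$$
where $Q\in\mathrm U(D)$ and $Q'\in\mathrm U(r)$ are Haar, the $\theta_j$ have law $\mu_\pm$, and all are independent. Let $R$ be $R^+$ or $R^-$ according to a fair coin.

*The two cases are separated.* We have
$$\|U-V\|_*=\sum_j|1-e^{i\theta_j}|+\|I-Q'\|_*.$$
The sum has variance $O(D)$. By (1) and Fact 3.5, the last term has standard deviation $O(\sum_jj^{-3/2})=O(1)$. By (2), the means in the two cases differ by at least $D/(30k)$. So an estimate with error below $D/(120k)$ identifies the coin, outside an event of probability $o(1)$.

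*Bounded densities.* Suppose for now that $U$ has a density $f\le e^{p'D^2}$. We claim that $\mathrm{TV}(UR^+,UR^-)\in O(1/D)$. Change the laws of $\theta_1,\dots,\theta_r$ one at a time. When changing $\theta_l$, reveal $\theta_j$, the column $Q_j$, and $UQ_j$ for every $j\le r$ other than $l$.

Let $E$ be the span of the revealed columns, so that $\dim E^\perp=m$. The revealed data determine $UR$ on $E$. In orthonormal bases chosen from these data, $U:E^\perp\to(UE)^\perp$ and $R:E^\perp\to E^\perp$ are matrices $U_0,R_0\in\mathrm U(m)$. They are conditionally independent, and $R_0$ has one of the two laws of Lemma 5.1.

If $U$ were Haar, $U_0$ would be conditionally Haar. Its actual conditional density is therefore $f/\bar f$, where $\bar f$ is the conditional Haar average of $f$. As $\bar f$ is the likelihood ratio of the revealed data, $\Pr[\bar f<e^{-D^2}]\le e^{-D^2}$. Outside this event, $f/\bar f\le e^{4(p'+1)m^2}$. Each change thus costs at most $m^{-2}+e^{-D^2}$, which proves the claim.

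*Bounded information.* Let $f_S$ be the density of $U$ given $S$. The negative part of $\log f_S(U)$ has mean at most $1$, so its positive part has mean at most $(p+1)D^2$. Let $\alpha_S$ be the conditional probability that $\log f_S(U)>20(p+1)D^2$. Markov's inequality gives $\mathbb E\alpha_S\le1/20$.

If $\alpha_S\le1/2$, removing that event leaves a density at most $e^{p'D^2}$. The conditional distance between the two cases is then at most $\alpha_S+O(1/D)$. Otherwise it is at most $1\le2\alpha_S$. Hence
$$\mathrm{TV}\big((S,UR^+),(S,UR^-)\big)\le1/10+o(1).$$
Every guess of the coin therefore fails with probability at least $9/20-o(1)$. $\square$

### 5.2 Passing to Integer Matrices

We next let Alice hold any integer matrix that retains enough entropy given her message.

**Lemma 5.3.** *For every $p>0$ there are $c_p',C_p>0$ such that the following holds for large even $D$ and $q\ge C_p\log D$. Let $X$ be a random $2D\times2D$ integer matrix, and $M$ a random variable, with*
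$$\mathbb EX_e^2\le q^2\ \text{ for every cell }e,\qquad\mathrm{Ent}(X\mid M)\ge4D^2(\log q-p).$$
*There is an integer matrix $\Xi$, independent of $(X,M)$, such that every estimate of $\|\Xi\|_*$ from $M$ and $Y=\Xi-X$ errs by at least $c_p'\,qD^{3/2}/\log D$ with probability at least $1/3$. Moreover, $|\Xi_e|\le2q\sqrt D+1$ and $\|\Xi\|\le2q\sqrt D+2D$.*

*Proof.* For a complex matrix $U$, put
$$U_{\mathbb R}=\begin{pmatrix}\operatorname{Re}U&-\operatorname{Im}U\\\operatorname{Im}U&\operatorname{Re}U\end{pmatrix},\qquad[U]=\lfloor q\sqrt D\,U_{\mathbb R}\rfloor\ \text{ (entrywise)}.$$
Take $U$ Haar and independent of $(X,M)$, and let $\Delta=[U]-X$. Each $\Delta_e$ is an integer with second moment $O(q^2)$, so $\mathrm{Ent}(\Delta_e)\le\log q+O(1)$. Therefore
$$I(U;M,\Delta)=\mathrm{Ent}(\Delta\mid M)-\mathrm{Ent}(X\mid M)\le4D^2(p+O(1)).$$

Apply Lemma 5.2 with $S=(M,\Delta)$, and set $\Xi=[U]-[V]$. Then $Y=\Delta-[V]$ is a function of $(S,V)$. Each entry of $\Xi$ is within $1$ of the corresponding entry of $q\sqrt D\,(U-V)_{\mathbb R}$. This gives the size bounds, and also
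$$\big|\,\|\Xi\|_*-2q\sqrt D\,\|U-V\|_*\big|\le(2D)^{3/2}.$$
For large $C_p$, this is at most half of the error given by Lemma 5.2 after scaling by $2q\sqrt D$. $\square$

### 5.3 Proof of Theorem 1.2

**The protocol.** Suppose Alice holds $X'\in[0..\ell]^{m\times m}$, and Bob holds $Y'\in[-\ell'..\ell']^{m\times m}$, with $2m\le d$. Writing $\mathbf 1$ for all-ones matrices, they form the nonnegative tables
$$H_A=\begin{pmatrix}X'&\ell\mathbf 1-X'\\\ell\mathbf 1-X'&X'\end{pmatrix},\qquad H_B=\begin{pmatrix}Y'&-\ell\mathbf 1-Y'\\-\ell\mathbf 1-Y'&Y'\end{pmatrix}+(\ell+\ell')\mathbf 1,$$
padded with zeros. The sum has entries at most $2(\ell+\ell')$. It is orthogonally equivalent to $2(X'+Y')\oplus2(\ell+\ell')\mathbf 1$, so
$$\|H_A+H_B\|_*=2\|X'+Y'\|_*+2m(\ell+\ell').$$

Alice sends $\mathcal A(H_A)$. Bob updates it with $H_B$ and runs $\mathcal R$. Given the inputs, his result is distributed as $\mathcal R(\mathcal A(H_A+H_B))$. It thus suffices to find random inputs on which Bob cannot estimate $\|X'+Y'\|_*$; averaging then gives a fixed table.

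Put $t=w\lfloor1/\varepsilon\rfloor\ge w/(2\varepsilon)$. Changing an entry of $X'$ by at most $t$ takes at most $4/\varepsilon$ neighbor steps. By Fact 3.3, Alice's message is $(4,\delta')$-DP for such changes, where $\delta'=4e^4\delta/\varepsilon$. As in McGregor et al. (2010), we convert this into a bound on what the message reveals.

**Part (a).** Let $D$ be the largest even integer with $4D\le d$. Put $q=\lceil C_p\log D\rceil$, for an absolute constant $p$ determined below, and $h=\lfloor t/q\rfloor$. The assumption on $w/\varepsilon$ gives $h\ge1$ and $hq\ge t/2$. Let $X$ be uniform on $[0..q-1]^{2D\times2D}$, let $X'=hX$, and let $M$ be Alice's message.

Fix all entries except $X_e$. Let $P_x$ be the law of $M$ when $X_e=x$, and let $\bar P$ be the average of these $q$ laws. Then $dP_x/d\bar P\le q$. For the event $E$ that this ratio exceeds $2e^4$,
$$P_x(E)\le e^4\bar P(E)+\delta'\le P_x(E)/2+\delta'.$$
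Consequently $\mathrm{KL}(P_x\|\bar P)\le\log(2e^4)+2\delta'\log q$. For large $d$ we have $\log q\le2\log\log d$, so this is at most an absolute constant $p$. By independence of the entries,
$$I(X;M)\le\sum_eI(X_e;M\mid X_{-e})\le4D^2p.\tag{3}$$

Lemma 5.3 now applies. With $Y'=hY$, Bob errs by $\Omega(hqD^{3/2}/\log D)$ with probability at least $1/3$. All counts are $O(t\sqrt d)$. This proves (a).

**Part (b).** When $t$ is small, one cell cannot hold $\log d$ levels privately. We obtain the levels by hashing several cells, using the collision argument behind the leftover hash lemma (Impagliazzo et al., 1989).

Put $b=\lceil C_1\log\log d\rceil$ for a large constant $C_1$, and let $q_0=\lceil\log^2d\rceil$ and $q=q_0\sqrt b$. Let $D$ be the largest even integer with $4D(b+1)\le d$. Alice draws a uniform $x\in\{0,1\}^{2D\times2Db}$. Her matrix $X'$ has size $m=2D(b+1)$, with $tx$ in its top left corner and zeros elsewhere.

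Bob draws a uniform column vector $a\in[-q_0..q_0]^b$. Let $N_a=I_{2D}\otimes a$ and $X=xN_a$. Then $X_e=\langle a,x_e\rangle$ for disjoint blocks $x_e$ of $b$ bits, and $\mathbb EX_e^2\le q^2$. Let $M$ consist of Alice's message and $a$.

*Entropy.* Given the message and any set of other bits, each bit takes each value with probability at least $\beta=1/(1+e^4)$. Condition on the message and on the blocks preceding $e$, and draw two independent copies $x_e,x_e'$. The number of positions where they differ stochastically dominates $\mathrm{Bin}(b,\beta)$. It is below $\beta b/2$ with probability at most $e^{-\beta b/8}\le1/q$. Since $a$ is independent of both copies, Fact 3.6 gives
$$\Pr[\langle a,x_e\rangle=\langle a,x_e'\rangle]\in O(1/q).$$
Entropy is at least the negative logarithm of the collision probability. By Jensen's inequality, $\mathrm{Ent}(X_e\mid M,x_{<e})\ge\log q-O(1)$. The chain rule now gives the hypothesis of Lemma 5.3, with an absolute constant $p$.

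*Applying the hash by an update.* Take $Y$ from Lemma 5.3. Bob chooses
$$Y'=\begin{pmatrix}0&tY\\LI&-LN_a\end{pmatrix},\quad\text{so that}\quad X'+Y'=\begin{pmatrix}E\\L\Gamma\end{pmatrix},\quad E=t\,(x\ \ Y),\quad\Gamma=(I\ \ {-N_a}).$$
Here $L\in(td)^{O(1)}$ is a fixed integer that always bounds $\|E\|_F^2$. Let $\Pi$ be the orthogonal projection onto $\ker\Gamma$. The columns of $\binom{N_a}{I}/\sqrt{1+\|a\|^2}$ are an orthonormal basis of this kernel, so
$$\|E\Pi\|_*=t\,\|X+Y\|_*\big/\sqrt{1+\|a\|^2}.$$
We claim that
$$0\le\|X'+Y'\|_*-L\|\Gamma\|_*-\|E\Pi\|_*\le1/2.\tag{4}$$

For the lower bound, split the domain into $\ker\Gamma$ and its complement. Deleting off-diagonal blocks does not increase the nuclear norm. For the upper bound, separate $E\Pi$ by the triangle inequality. What remains has nuclear norm $\mathrm{tr}\,(L^2\Gamma^\top\Gamma+\Pi^\perp E^\top E\Pi^\perp)^{1/2}$. We have $\Gamma^\top\Gamma\succeq I$ on $(\ker\Gamma)^\perp$. By concavity of $\mathrm{tr}\sqrt{\cdot}$, this trace is at most $L\|\Gamma\|_*+\|E\|_F^2/(2L)$, proving (4).

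Bob knows $a$ and $\|\Gamma\|_*$, and $\sqrt{1+\|a\|^2}\le2q$. By Lemma 5.3 and (4), he errs by $\Omega(tD^{3/2}/\log D)$ with probability at least $1/3$. Finally, $D\in\Theta(d/\log\log d)$, and all counts are $(td)^{O(1)}$. $\square$

Two questions remain. We do not know whether the factor $(\log\log d)^{3/2}$ in (b) can be removed. The hard tables also use large counts, so the theorem does not cover unweighted graphs.

## 6. Second-Moment Matrices

This section proves Theorem 1.3. Write $\Sigma=\sum_vvv^\top$. A positive semidefinite matrix of trace $t$ and rank $r$ equals $\Sigma$ for some dataset of at most $t+r$ vectors in the unit ball. Let $D$ be the largest even integer with $4D\le d$. The lower bounds use only the first $4D$ coordinates.

**Upper bound for zCDP.** Add independent $\mathcal N(0,1/(2\rho))$ noise to all entries of $\Sigma$. This is updatable and $\rho$-zCDP (Bun and Steinke, 2016). Apply Theorem 4.1 and Markov's inequality.

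**Upper bound for pure DP.** Release $\Sigma+\sigma Z$ with $\sigma=3\sqrt d/\varepsilon$, where $Z$ has density proportional to
$$\exp\Big(-\sum_i\psi(s_i(Z))\Big),\qquad\psi(s)=\tfrac12s^2-\tfrac12(s-3\sqrt d)_+^2.$$
The function $\psi$ is $3\sqrt d$-Lipschitz on $[0,\infty)$. By Fact 3.1, this updatable sketch is $\varepsilon$-DP.

Let $f(Z)$ be the Frobenius distance from $Z$ to the set $\{\|Z\|\le3\sqrt d\}$. The density of our noise relative to a standard Gaussian matrix is proportional to $e^{f^2/2}\ge1$. The Gaussian measure of the set tends to $1$. So, for some $\alpha\to\infty$, Gaussian isoperimetry (Borell, 1975) gives $\Pr[f>u]\le e^{-(\alpha+u)^2/2}$ for all $u\ge0$. Under the Gaussian law, then,
$$\mathbb Ee^{f^2/2}-1\le\int_0^\infty ue^{u^2/2}e^{-(\alpha+u)^2/2}\,du=\frac{e^{-\alpha^2/2}}{\alpha^2}\in o(1).$$
Thus $Z$ is within $o(1)$ of a standard Gaussian matrix in total variation. Theorem 4.1 and Markov's inequality give error $O(d^2/(\varepsilon\log d))$ with probability $3/4$.

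**Lower bound for pure DP.** Let $U$ be Haar and $\lambda=D/\varepsilon$. Alice sketches $O(D^2/\varepsilon)$ vectors with second-moment matrix $\lambda(I+\mathrm{dil}(U_{\mathbb R}))$. By Fact 3.3, her sketch $S$ has KL divergence $O(D^2)$ from the sketch of the empty dataset. Hence $I(U;S)\in O(D^2)$.

Take $V$ from Lemma 5.2. Bob adds vectors with second-moment matrix $\lambda(I-\mathrm{dil}(V_{\mathbb R}))$. The sum satisfies
$$\sum_{i\le4D}|s_i(\Sigma)-2\lambda|=4\lambda\|U-V\|_*.$$
The left side is $1$-Lipschitz in $s(\Sigma)$ for the $\ell_1$ norm. So the error is $\Omega(d^2/(\varepsilon\log d))$ with probability at least $1/3$.

**Lower bound for zCDP.** Let $q=\lceil C_p\log D\rceil$ and $h=1/(q\sqrt\rho)$, and let $X$ be uniform on $[0..q-1]^{2D\times2D}$. For each cell $(i,j)$, with $j'=2D+j$, Alice includes $O(1/\sqrt\rho)$ vectors whose second-moment matrix is
$$hX_{ij}(e_i+e_{j'})(e_i+e_{j'})^\top+h(q-X_{ij})(e_ie_i^\top+e_{j'}e_{j'}^\top).$$
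Her total is $h\,\mathrm{dil}(X)+2Dhq\,I$. By Fact 3.3, changing one cell changes her sketch by KL divergence $O(1)$. So (3) holds with an absolute constant $p$.

Take $Y$ from Lemma 5.3; it satisfies $\|Y\|\le6qD$. Bob adds $h\,\mathrm{dil}(Y)+6Dhq\,I\succeq0$. Then
$$\sum_{i\le4D}|s_i(\Sigma)-8Dhq|=2h\|X+Y\|_*.$$
So the error is $\Omega(d^{3/2}/(\sqrt\rho\log d))$ with probability at least $1/3$. $\square$

## Impact Statement

This work is theoretical. It quantifies the accuracy that a system gives up by keeping only an updatable private summary of matrix data.

## A. Proofs for Section 4

*Proof of Lemma 4.2.* Fix $z=x+3i$ and write $\nu=\nu(x)$. We have $B=A+W$ with $W=\sum_e\xi_eE_e$. Here $e=(a,b)$ ranges over $1\le a\le d<b\le2d$, and $E_e=e_ae_b^\top+e_be_a^\top$. The $\xi_e$ are i.i.d. and centered, with variance $1/d$ and eighth moment $O(d^{-4})$.

Let $W'$ be an independent copy of $W$, with entries $\xi_e'$, and put $\Lambda=1+\|W\|+\|W'\|$. By Fact 3.2, $\mathbb E\Lambda^8\in O(1)$. Put $B_u=A+uW$ for $u\in[0,1]$.

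**Resolvent bounds.** Let $G_0=(z-A)^{-1}$ and $p_a=\|G_0e_a\|^2$, so that $\sum_ap_a=2d\nu$. Consider any
$$G=(z+\gamma-A-V)^{-1},$$
where $|\gamma|\le1/2$ and $V$ is real symmetric with $\|V\|\le2\Lambda$. Then $G$ is symmetric and normal, $\|G\|\le1/2$, and $G=G_0+G(V-\gamma)G_0$. Therefore
$$\|Ge_a\|\le C\Lambda\sqrt{p_a}.\tag{5}$$
This covers $V=uW$. It also covers the matrices obtained from $uW$ by moving one $\xi_e$ towards $0$ or towards $\xi_e'$.

**Fluctuations.** Fix $u$ and $\gamma$, and put $\zeta=z+\gamma$. Then
$$\frac{\partial g_{B_u}(\zeta)}{\partial\xi_e}=\frac ud(G^2)_{ab},\qquad\frac{\partial\operatorname{Im}L_{B_u}(\zeta)}{\partial\xi_e}=\frac ud\operatorname{Im}(\zeta)\,(GG^*)_{ab}.$$
By (5), both are $O(\Lambda^2\sqrt{p_ap_b}/d)$. Cauchy–Schwarz gives $\mathbb E[|\xi_e-\xi_e'|^2\Lambda^4]\in O(1/d)$. The Efron–Stein inequality now yields
$$\mathrm{Var}\,g_{B_u}(\zeta)+\mathrm{Var}\operatorname{Im}L_{B_u}(\zeta)\le\frac C{d^3}\sum_{a,b}p_ap_b\in O(\nu^2/d).\tag{6}$$

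**Bias.** Let $\gamma_u$ be the solution of $\gamma=\mathbb Eg_{B_u}(z+u^2\gamma)$ in the disc $|\gamma|\le1/2$. It exists and is unique by contraction, and it is continuously differentiable in $u$ by the implicit function theorem. Define
$$\Phi(u)=\mathbb EL_{B_u}(z+u^2\gamma_u)-u^2\gamma_u^2/2.$$
Then $\Phi(0)=L_A(z)$, and the partial derivative of this expression in $\gamma_u$ vanishes. With $G=(z+u^2\gamma_u-B_u)^{-1}$, it follows that
$$\Phi'(u)=u\gamma_u^2-\mathbb E\,\tau(WG),\qquad\tau(WG)=\frac1d\sum_e\xi_eG_{ab}.$$

View $G_{ab}$ as a function $f(\xi_e)$. Then $f'=u(G_{aa}G_{bb}+G_{ab}^2)$. The second derivative is $u^2$ times a sum of boundedly many products of three entries of $G$, all with indices in $\{a,b\}$. By (5) it is $O(\Lambda^2(p_a+p_b))$. Expanding $f$ and $f'$ around $\xi_e=0$ and using independence gives
$$\Big|\mathbb E\,\xi_ef(\xi_e)-\tfrac1d\mathbb Ef'(\xi_e)\Big|\le C(p_a+p_b)\,\mathbb E\Big[\Big(|\xi_e|^3+\tfrac{|\xi_e|}d\Big)\Lambda^2\Big]\in O\Big(\frac{p_a+p_b}{d^{3/2}}\Big).$$
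Since $\sum_e(p_a+p_b)=2d^2\nu$, we obtain
$$\mathbb E\,\tau(WG)=\frac u{d^2}\,\mathbb E\sum_e\big(G_{aa}G_{bb}+G_{ab}^2\big)+O(\nu/\sqrt d).$$

By (5), the terms $G_{ab}^2$ contribute $O(\nu/d)$. For the other terms, write $B_u=\mathrm{dil}(M)$ and $\zeta=z+u^2\gamma_u$. The diagonal blocks of $G$ are $\zeta(\zeta^2-MM^\top)^{-1}$ and $\zeta(\zeta^2-M^\top M)^{-1}$. As $M$ is square, both have trace $d\,\tau(G)$. These terms therefore contribute $u\,\mathbb E[\tau(G)^2]$, which is $u\gamma_u^2+O(\nu^2/d)$ by (6). Since $\nu\le1/9$, we conclude that $|\Phi'(u)|\in O(\nu/\sqrt d)$, and hence
$$|\Phi(1)-L_A(z)|\in O(\nu/\sqrt d).\tag{7}$$

**The empirical fixed point.** Let $\Psi(\gamma)=L_B(z+\gamma)-\gamma^2/2$. Then $\mathbb E\Psi(\gamma_1)=\Phi(1)$, and $|\Psi'|\le1$ on the disc. By contraction,
$$|\Psi(\hat\gamma)-\Psi(\gamma_1)|\le|\hat\gamma-\gamma_1|\le\tfrac43\big|g_B(z+\gamma_1)-\mathbb Eg_B(z+\gamma_1)\big|.$$
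Together with (6) and (7), this gives $\mathbb E|\operatorname{Im}\Psi(\hat\gamma)-\operatorname{Im}L_A(z)|\in O(\nu/\sqrt d)$, as required. $\square$

## B. Proofs for Section 5

*Proof of Lemma 5.1.* Constants in this proof may depend on $p$. Let $U'$ be an independent copy of $U$, and put $W=U^*U'$. Its density is also at most $e^{pm^2}$. Let $z=y^*Wy$, where $y$ is an independent uniform unit vector in $\mathbb C^m$.

**A series for the $L^2$ distance.** Let $\pi$ be an irreducible representation with character $\chi_\pi$. By Schur's lemma, $\mathbb E\pi(R_\pm)$ is the scalar $\mathbb E\chi_\pi(R_\pm)/\dim\pi$. Write
$$e^{i\theta}\oplus Q'=e^{i\theta}I\cdot(1\oplus e^{-i\theta}Q').$$
Averaging the second factor over $Q'$ projects onto the vectors fixed by $1\oplus\mathrm U(m-1)$. By Fact 3.4, the average of $\chi_\pi(e^{i\theta}\oplus Q')$ is $e^{i(b-a)\theta}$ when $\pi=\mathcal H^{a,b}$, and zero for every other $\pi$.

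For $\pi=\mathcal H^{a,b}$, Schur's lemma and Fact 3.4 also give
$$\frac{\|\mathbb E\pi(U)\|_F^2}{\dim\pi}=\frac{\mathbb E\chi_\pi(W)}{\dim\pi}=\mathbb E\langle\pi(Q^*WQ)v,v\rangle=\mathbb EZ_{a,b}(\bar z).$$
Let $f_\pm$ be the densities of $UR_\pm$, which are bounded. By Plancherel's theorem,
$$\|f_+-f_-\|_2^2=\sum_{a,b\ge0}\omega_{a-b}^2\,\mathbb EZ_{a,b}(\bar z).\tag{8}$$

**Summing the series.** For a unit vector $y'\in\mathbb C^{m-1}$, the polynomial
$$(x_1+\langle x',y'\rangle)^a\;\overline{(x_1-\langle x',y'\rangle)}^{\,b},\qquad x=(x_1,x'),$$
is harmonic, because $(1,y')$ is orthogonal to $(1,-y')$. It equals $1$ at $e_1$. Its average over $y'$ is therefore the fixed polynomial of Fact 3.4:
$$Z_{a,b}(\zeta)=\mathbb E_\eta\,(\zeta+s\eta)^a\,\overline{(\zeta-s\eta)}^{\,b},\qquad s=\sqrt{1-|\zeta|^2}.$$
Here $\eta$ is one coordinate of a uniform unit vector in $\mathbb C^{m-1}$. By the parallelogram law,
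$$|\zeta+s\eta|\,|\zeta-s\eta|\le|\zeta|^2+s^2|\eta|^2=1-(1-|\zeta|^2)(1-|\eta|^2).$$
For fixed $a-b$, the terms of (8) are thus dominated by a geometric series. With $\eta$ independent of $z$, we get
$$\|f_+-f_-\|_2^2\le2\sum_{k<j<3k}\mathbb E\,\frac{(|z|+|\eta|)^j}{(1-|z|^2)(1-|\eta|^2)}.\tag{9}$$

We next show that, for some constants $\beta,c>0$,
$$\Pr[|z|>1-2\beta]\le e^{-cm}\qquad\text{and}\qquad\mathbb E(1-|z|^2)^{-2}\in O(1).\tag{10}$$
We use the fact that a coordinate $\zeta$ of a uniform unit vector in $\mathbb C^N$ satisfies $\Pr[1-|\zeta|^2\le t]=t^{N-1}$. Call $W$ *bad* if $|\mathrm{tr}\,W|>(1-\alpha)m$, where $\alpha$ is a small constant.

**Bad matrices.** If $W$ is bad, then $\sum_i(1-|W_{ii}|)<\alpha m$. So at least $m/4$ of the first $\lceil m/2\rceil$ indices have $1-|W_{ii}|^2<8\alpha$. Under Haar measure, given the earlier columns, column $i$ is a uniform unit vector in a space of dimension $m-i+1$. Each of these events therefore has conditional probability at most $(8\alpha)^{m/3}$. For small enough $\alpha$, a union bound gives
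$$\mathrm{Haar}(\text{bad})\le2^m(8\alpha)^{m^2/12}\le e^{-(2p+2)m^2}.$$
Under Haar measure, $z$ is a coordinate of a uniform unit vector, so $\mathbb E(1-|z|^2)^{-4}\in O(1)$. The density bound and Cauchy–Schwarz now give, for the actual law of $W$,
$$\Pr[\text{bad}]\le\mathbb E\big[\mathbf 1_{\text{bad}}\,(1-|z|^2)^{-2}\big]\in O(e^{-m^2}).$$

**Other matrices.** Fix $W$ that is not bad, with eigenvalues $e^{i\varphi_l}$. Then $z=\sum_lt_le^{i\varphi_l}$, where $(t_l)$ is uniform on the probability simplex. With $\varphi=\arg z$,
$$1-|z|=\sum_lt_lc_l,\qquad c_l=1-\cos(\varphi_l-\varphi)\in[0,2],\qquad\sum_lc_l\ge\alpha m.$$
At least $\ell=\lceil\alpha m/4\rceil$ of the $c_l$ are at least $\alpha/2$. Hence $1-|z|\le u$ forces some $\ell$ of the $t_l$ to sum to at most $2u/\alpha$.

A fixed sum of $\ell$ of the $t_l$ is distributed as the $\ell$th smallest of $m-1$ independent uniform points in $[0,1]$. It is at most $v$ with probability at most $2^mv^\ell$. A union bound over the index sets gives
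$$\Pr[1-|z|\le u\mid W]\le4^m(2u/\alpha)^\ell\le(C'u)^\ell,\qquad C'=4^{4/\alpha}\cdot2/\alpha.$$
Together with the bound for bad matrices, this proves (10) with $\beta=1/(4C')$.

**Conclusion.** We have $\Pr[|\eta|>\beta]=(1-\beta^2)^{m-2}$ and $\mathbb E(1-|\eta|^2)^{-2}\in O(1)$. By (10), there is $c'>0$ with
$$\mathbb E(|z|+|\eta|)^{2j}\le(1-\beta)^{2j}+4^je^{-2c'm}.$$
Applying Cauchy–Schwarz to each term of (9) gives
$$\|f_+-f_-\|_2^2\le Ck\big((1-\beta)^k+8^ke^{-c'm}\big).$$
For $\kappa=5/\beta$ and large $m$, this is at most $m^{-4}$. Total variation distance is at most $\|f_+-f_-\|_2$, which completes the proof. $\square$
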